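# How Fast May a Convex Loss Flatten? Limits of Model-Free Tuning With and Without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider tuning $p\ge2$ controller parameters from one measurement per step of a time-varying loss, observed in Gaussian noise. The losses are uniformly bounded and Lipschitz on a ball, share a minimizer, and are strongly convex with known nonincreasing moduli $\delta_k$. The gain conditions of Spall and Cristion can be met whenever $S_n=\sum_{k\le n}\delta_k^2\to\infty$. This paper shows that no algorithm converges on that whole range, even for smooth losses. If the losses may react to past measurements, the minimizer can be estimated consistently if and only if $\limsup S_n/\log n=\infty$. If they are fixed in advance, the critical growth of $S_n$ is $(\log n)^{(p-1)/(p+1)}$, with the boundary case left open. For smooth losses, simultaneous perturbation stochastic approximation under the usual gain conditions needs $\sum\delta_k^3=\infty$. The examples also give regret lower bounds for noisy bandit convex optimization that exceed $\sqrt n$ by a power of $\log n$ in each fixed dimension $p\ge2$.**

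***Index Terms*—Bandit convex optimization, direct adaptive control, lower bounds, stochastic approximation, time-varying loss.**

## I. INTRODUCTION

A controller that is tuned on an operating system faces a different loss function $L_k$ at each time. Some of the variation is imposed from outside, through the target or through wear. Some is caused by the tuning itself, since earlier controls and disturbances determine the present state. Even if the best parameter $\theta^*$ never moves, the loss may become less and less sensitive to errors in it. We ask how quickly this sensitivity may decay before $\theta^*$ can no longer be found, and whether the source of the variation matters.

The question comes from Spall and Cristion [17], who apply the simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall [16] to model-free control. Their gains satisfy

$$a_k,c_k>0,\quad a_k,c_k\to0,\quad \sum a_k=\infty,\quad \sum (a_k/c_k)^2<\infty. \tag{1}$$

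Their condition C3) lets the steepness $\delta_k$ of the mean gradient estimate decay, subject to $\sum a_k\delta_k=\infty$. They point out that this allows the loss to flatten, and their footnote 4 discusses replacing the mean estimate by the true gradient. For $\delta_k\le1$, such gains exist exactly when $S_n=\sum_{k\le n}\delta_k^2\to\infty$.

We show that if $\delta_k$ describes the loss itself, this range is out of reach of every algorithm, even for smooth strongly convex losses. Table I lists what is attainable under the conditions of Section II. For example, when $\delta_k=k^{-1/2}$, one procedure finds $\theta^*$ for every admissible sequence of losses fixed in advance, but no procedure does so for every admissible system with feedback.

**TABLE I. Admissible flattening for strongly convex losses, $p\ge2$**

| Setting | Condition | Case $\delta_k\asymp k^{-1/2}(\log k)^\beta$ |
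|---|---|---|
| Gain conditions of [17] can be met | $S_n\to\infty$ | $\beta\ge-1/2$ |
| Best procedure, losses fixed in advance | critical growth $(\log n)^{(p-1)/(p+1)}$ | critical $\beta=-1/(p+1)$ |
| Best procedure, feedback | $\limsup S_n/\log n=\infty$ | $\beta>0$ |
| SPSA with gains (1), smooth losses | $\sum\delta_k^3=\infty$ | no $\beta$ |

Limits on gradient-free optimization have a long history. Polyak and Tsybakov [13] and Shamir [15] treat a fixed loss, and Hazan and Levy [7] treat varying losses with a fixed curvature bound. Hu *et al.* [8] show that the bias–variance tradeoff limits methods that rely on gradient estimates, which is the effect behind the last row of Table I.

For arbitrary varying convex losses, Bubeck *et al.* [3] obtain regret of order $\sqrt n$ up to powers of $p$ and $\log n$. According to the recent account of Obozov *et al.* [12, Table 2], the best upper bound is $p^{3/2}\sqrt n$ times logarithms (Bakhtiari *et al.* [2]), and lower bounds of mt0-svg and of Peng and Wu match it up to logarithms. Bounds of this precision cannot separate the first three rows of Table I. Our examples show that some logarithmic factor is unavoidable, already in the plane. We know of no earlier lower bound of this kind.

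Several ingredients are borrowed. Exponential weights with a test distribution built from the current weights appear in [3]. We use a robust scatter matrix of the type in Maronna [11] and an inequality of Catoni [4]. Hiding a minimizer in a narrow valley is an idea found in Lee and Valiant [10] and in the convex examples of Rajaraman and Han, as described in [12, Sec. 5]. The feedback example uses the second-moment method for mixtures (Ingster and Suslina [9]) and a random density reminiscent of the stochastic localization of Eldan [6].

Section II states the conditions and results. Section III gives the procedures and proves their convergence. Section IV constructs the two systems that give the lower bounds. Section V treats SPSA, and Section VI lists open problems.

## II. OVERVIEW OF THE PROBLEM AND RESULTS

### A. The System and the Class of Procedures

Let $B$ be the closed unit ball of $\mathbb R^p$, $p\ge2$, with Euclidean norm $|\cdot|$. At time $k$, a *procedure* uses its past data and fresh random draws to choose a test value $\theta_k\in B$. It observes

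$$Y_k=L_k(\theta_k)+\varepsilon_k$$

and reports an estimate $\hat\theta_k$.

A system is *exogenous* if the functions $L_k$ are nonrandom. In a system *with feedback*, $L_k$ may depend on earlier tests, earlier measurements, and the system's own randomness. It may not depend on the procedure's draws at time $k$ or later. We impose the following conditions.

- **A1)** Each $\varepsilon_k$ is $N(0,1)$ and independent of everything determined before the $k$th measurement.
- **A2)** The numbers $1\ge\delta_1\ge\delta_2\ge\cdots>0$ are known. Each $L_k$ is continuously differentiable, $L_k-\delta_k|\theta|^2/2$ is convex on $B$, and $L_k$ attains its minimum over $B$ at the same nonrandom point $\theta^*$.
- **A3)** For some nonrandom, unknown $G<\infty$, we have $|L_k|\le G$ and $|\nabla L_k|\le G$ on $B$ for all $k$.

A system is *$m$-smooth* if, in addition, the derivatives of $L_k$ of order at most $m$ are bounded on $B$ by a nonrandom constant independent of $k$. Condition A2) implies the steepness inequality

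$$(\theta-\theta^*)^T\nabla L_k(\theta)\ge\delta_k|\theta-\theta^*|^2. \tag{2}$$

### B. Statement of Results

Put $\alpha_p=(p-1)/(p+1)$. All systems in Propositions 1 and 2 satisfy A1)–A3).

***Proposition 1 (feedback):***

(a) If $\limsup S_n/\log n=\infty$, there is a procedure with $\hat\theta_n\to\theta^*$ almost surely (a.s.) on every system with feedback.

(b) Otherwise, for each $m\ge2$ there is $\rho>0$ such that, for every procedure, some $m$-smooth system with feedback has

$$\limsup_{n\to\infty}P(|\hat\theta_n-\theta^*|\ge\rho)\ge0.45. \tag{3}$$

***Proposition 2 (no feedback):***

(a) If $\limsup S_n/[(\log n)^{\alpha_p}\log\log n]=\infty$, there is a procedure with $\hat\theta_n\to\theta^*$ a.s. on every exogenous system.

(b) If $S_n=O((\log n)^\alpha)$ for some $0\le\alpha<\alpha_p$, there is $\rho>0$ such that, for every procedure, (3) holds on some exogenous system that is $m$-smooth for all $m$.

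The same examples bound the regret $\mathcal R_n=E\sum_{k\le n}[L_k(\theta_k)-L_k(\theta^*)]$.

***Corollary:*** Fix $p,m\ge2$ and assume A1). Consider convex losses with a common nonrandom minimizer and with all derivatives of orders $0,\dots,m$ bounded by one on $B$. There is $c>0$ such that, for all large $n$ and every procedure, some such system with feedback has $\mathcal R_n\ge c\sqrt{n\log n}$, and some such exogenous system has $\mathcal R_n\ge c\sqrt{n(\log n)^{\alpha_p}}$.

For comparison, consider SPSA with nonrandom gains and starting point:

$$\hat\theta_k=\hat\theta_{k-1}-a_k\frac{Y_k^+-Y_k^-}{2c_k}\Delta_k,\qquad Y_k^\pm=L_k(\hat\theta_{k-1}\pm c_k\Delta_k)+\varepsilon_k^\pm. \tag{4}$$

Here $\Delta_k$ has independent symmetric $\pm1$ entries, and the $\varepsilon_k^\pm$ are fresh independent $N(0,1)$ variables. Since (4) may leave $B$, call a system *regular* if A2) holds with convexity and minimization over all of $\mathbb R^p$, $\theta^*\in B$, and the second and third derivatives of the $L_k$ have a nonrandom uniform bound on $\mathbb R^p$.

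***Proposition 3 (SPSA):*** If $\sum\delta_k^3=\infty$, some gains satisfying (1) make (4) converge a.s. to $\theta^*$ on every regular system, with or without feedback. If $\sum\delta_k^3<\infty$, then for all gains satisfying (1), a.s. convergence to $\theta^*$ fails on some regular exogenous system.

### C. Comments on the Conditions

Condition C3) of [17] concerns the mean of the gradient estimate, so these results do not contradict that paper's proposition. They determine what happens when steepness is assumed of the true gradient, as in (2). In particular, the $O(c_k^2)$ bias cannot always be absorbed into the steepness, and changing the algorithm recovers only part of the range.

The procedures below make the estimates converge, but we do not claim that their tests converge. They use exact integrals over $B$, and we make no claim about computing time.

## III. ESTIMATION BY WEIGHTING CANDIDATE MINIMIZERS: IMPLEMENTATION AND CONVERGENCE

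### A. Overview of the Procedure

The procedure keeps a weight for each candidate $u\in B$. It rewards $u$ by an estimate of $(\theta-u)^T\nabla L_k(\theta)$, which is nonnegative when $u=\theta^*$. The test $\theta$ is a weighted mean of the candidates, so the rewards cancel on average. The first lemma provides such tests.

Fix $\gamma\in(0,1/2]$, and put $R=\sqrt{(p+1)/\gamma}$ and $\omega=1/(2R)$. Write $X(u)=(u^T,1)^T$ and $\|X\|_M=(X^TMX)^{1/2}$.

***Lemma 1:*** Let $\pi$ be a probability measure on $B$ with a density. There are a positive definite matrix $M$, an invertible matrix $A$, a point $\mu$, and a map $\xi:B\to\mathbb R^p$ with $|\xi|\le R$ such that, with

$$\psi(u)=\min\{1,R/\|X(u)\|_M\},\qquad q(u,w)=\psi(u)\,(1+w^T\xi(u)),$$

the following hold:

(i) $\pi\{\psi<1\}\le\gamma$;

(ii) $\int q(u,w)(\mu+Aw-u)\,d\pi(u)=0$ for all $w\in\mathbb R^p$;

(iii) $|A^{-1}(u-\mu)|\le\|X(u)\|_M+1$ and $|A^{-1}(u-u')|\le\|X(u)-X(u')\|_M$.

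*Proof:* Let $\Lambda_0=\int XX^Td\pi$ and

$$\Lambda_{i+1}=\int\min\{1,R^2/(X^T\Lambda_i^{-1}X)\}\,XX^Td\pi .$$

This map preserves the semidefinite order and $\Lambda_1\preceq\Lambda_0$. Hence the positive definite matrices $\Lambda_i$ decrease, and

$$\int\min\{X^T\Lambda_i^{-1}X,R^2\}\,d\pi=\operatorname{tr}(\Lambda_i^{-1}\Lambda_{i+1})\le p+1.$$

The sets $\{X^T\Lambda_i^{-1}X\le R^2\}$ therefore decrease to a set of mass at least $1-\gamma$. If $\lim\Lambda_i$ had a null vector $e\ne0$, then $(e^TX)^2\le R^2e^T\Lambda_ie\to0$ on that set. This is impossible because $\pi$ has a density. So we may put $M=(\lim\Lambda_i)^{-1}$. Then (i) holds and $\int\psi^2XX^Td\pi=M^{-1}$.

Let $\bar u=\int\psi^2u\,d\pi/\int\psi^2d\pi$ and $\Sigma=\int\psi^2(u-\bar u)(u-\bar u)^Td\pi$. Block inversion gives

$$|\Sigma^{-1/2}(u-\bar u)|\le\|X(u)\|_M,\qquad |\Sigma^{-1/2}(u-u')|=\|X(u)-X(u')\|_M.$$

With $\bar\psi=\int\psi\,d\pi\le1$, set

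$$\xi=\psi\,\Sigma^{-1/2}(u-\bar u),\qquad \mu=\bar\psi^{-1}\!\int\psi u\,d\pi,\qquad A=\bar\psi^{-1}\Sigma^{1/2}.$$

Then $|\xi|\le R$, $\int\psi\xi\,d\pi=0$, and $\int\psi u\xi^Td\pi=\Sigma^{1/2}$, which gives (ii). Finally, $\int\xi\xi^Td\pi=I$ implies $|A^{-1}(\mu-\bar u)|=|\int\xi\,d\pi|\le1$, which gives (iii). ∎

For $|w|\le\omega$ we have $\psi/2\le q\le3\psi/2$. By (ii), $\mu+Aw$ is then a mean of points of $B$, so it lies in $B$.

Let $\varphi$ be the density proportional to $(1-|w|^2/\omega^2)_+^2$, and define

$$s(u,w)=-\frac{\operatorname{div}_w\big[\varphi(w)\,q(u,w)\,(w+A^{-1}(\mu-u))\big]}{\varphi(w)}.$$

With $\theta=\mu+Aw$, integration by parts gives

$$\int L(\theta)\,s(u,w)\,\varphi(w)\,dw=\int q(u,w)\,(\theta-u)^T\nabla L(\theta)\,\varphi(w)\,dw. \tag{5}$$

By (iii), $\psi(u)|A^{-1}(\mu-u)|\le R+1$. Also $\int|\nabla\varphi|^2/\varphi<\infty$. Hence $\int s^2\varphi\,dw$ is bounded by a constant depending only on $p$ and $\gamma$.

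The procedure runs on a block $\mathcal K\subset\{1,\dots,n\}$ of consecutive times, and we write $S=\sum_{k\in\mathcal K}\delta_k^2$. It is given a bound $G$ and a number $\zeta\ge1$ with $\zeta\delta_k\le1$ on $\mathcal K$. Starting from $W\equiv1$, it does the following at each $k\in\mathcal K$.

1. Apply Lemma 1 to the density proportional to $W$, and give the resulting objects the subscript $k$.
2. Draw $w_k$ from $\varphi$ and a fair coin $b_k\in\{0,1\}$. If $b_k=1$, test $\mu_k+A_kw_k$. If $b_k=0$, the test is *spare* and may be placed anywhere in $B$.
3. Multiply $W(u)$ by $1+\eta_kJ_k(u)+\eta_k^2J_k(u)^2/2$, where

$$J_k(u)=2b_kY_k\,s_k(u,w_k)+\zeta\delta_k\mathbf 1\{\psi_k(u)<1\},\qquad \eta_k=\gamma\zeta\delta_k/V.$$

Here $V=V(p,\gamma,G)\ge1$ is a bound on the conditional second moment of $J_k(u)$ given the past and $L_k$. The second term of $J_k$ is a bonus for candidates far from the current tests.

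### B. Convergence With Feedback

Define

$$g_k=\int(\theta-\theta^*)^T\nabla L_k(\theta)\,\varphi(w)\,dw\ \ge0,\qquad\theta=\mu_k+A_kw.$$

For the analysis only, let $U$ be uniform on $\theta^*+(B-\theta^*)/n$ and independent of the run. Thus $U\in B$ and $|U-\theta^*|\le2/n$.

***Lemma 2:*** If A1)–A3) hold with the given $G$, and $\gamma^2\zeta^2S\ge V(p\log n+3G)$, then

$$E\sum_{k\in\mathcal K}\delta_k\Big[\tfrac12\psi_k(U)g_k+\zeta\delta_k\mathbf 1\{\psi_k(U)<1\}\Big]\le3\gamma\zeta S. \tag{6}$$

*Proof:* Let $\bar J_k(u)$ be the conditional mean of $J_k(u)$, and let $\Omega$ be the average of the final $W$ over $B$. By (5), (ii), and (i), $\int\bar J_k\,d\pi_k\le\gamma\zeta\delta_k$. Applying $\log t\le t-1$ at each step gives

$$E\log\Omega\le\sum\big(\gamma\zeta\delta_k\eta_k+V\eta_k^2/2\big).$$

For every real $t$, we have $(1+t+t^2/2)(1-t+t^2/2)\ge1$, and so $\log(1+t+t^2/2)\ge t-t^2/2$. Restrict the average defining $\Omega$ to the support of $U$ and apply Jensen's inequality. This gives

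$$E\log\Omega\ge-p\log n+\sum\big(\eta_kE\bar J_k(U)-V\eta_k^2/2\big).$$

By (2) and (5), $\bar J_k(U)$ is at least the bracket in (6) minus $3G/n$. Combine the two bounds, use $\eta_k\le1$, and divide by $\gamma\zeta/V$. The left side of (6) is then at most $2\gamma\zeta S+V(p\log n+3G)/(\gamma\zeta)$. ∎

*Proof of Proposition 1(a):* Take $\zeta=1$. By (2), $g_k\ge\delta_k|\mu_k-\theta^*|^2$. Since $|\mu_k-\theta^*|\le2$, the bracket in (6) is at least $\delta_k|\mu_k-\theta^*|^2/4$, whether or not $\psi_k(U)=1$. The estimate $S^{-1}\sum_{\mathcal K}\delta_k^2\mu_k$ therefore has mean-square error at most $12\gamma$.

Run the procedure afresh on blocks $(n_{i-1},n_i]$, using $G=i$ and $\gamma=1/(2i^2)$ in block $i$. The hypothesis lets us choose each $n_i$ so that the inequality required in Lemma 2 holds. Always report the estimate from the last completed block. Once $i$ exceeds the true bound in A3), the mean-square errors are summable in $i$. Almost sure convergence follows. ∎

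### C. Convergence Without Feedback

For exogenous systems we take $\zeta$ large. The weights then supply only a coarse experimental design, and the spare measurements make the final decision.

*Proof of Proposition 2(a):* Fix $\rho,\kappa\in(0,1)$ and a valid bound $G$. Constants $c,C$ may depend on $p,\rho,\kappa,G$. Let $\zeta=(\log n)^{1/(p+1)}$. Parts 1–3 show that a block with $\zeta\delta_k\le1$, $n\ge C$, and

$$S\ge C(\log n)^{\alpha_p}\log\log n \tag{7}$$

yields an estimate within $2\rho$ of $\theta^*$ with probability at least $1-\kappa$. Part 4 joins the blocks. Lemma 2 applies under (7) because $\zeta^2(\log n)^{\alpha_p}=\log n$.

*Part 1 (a common region):* Let $j$ be an integer to be chosen. At a spare time, draw $z_k$ uniformly from the ball of radius $\sqrt jR+1$. Test $\mu_k+A_kz_k$ if it lies in $B$, and test $0$ otherwise.

Let $\nu$ be the distribution on $\mathcal K$ with masses $\delta_k^2/S$. After the run, draw $k_1,\dots,k_j$ independently from $\nu$, and set

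$$\bar M=\sum_{i=1}^jM_{k_i},\qquad D=\{u\in B:\|X(u)\|_{\bar M}\le\sqrt jR\},\qquad \mathcal T=\{k:M_k\preceq\bar M,\ b_k=0\}.$$

Let $k_0$ be one more draw from $\nu$. By exchangeability,

$$E\operatorname{tr}\big[M_{k_0}(M_{k_0}+\bar M)^{-1}\big]=\frac{p+1}{j+1}.$$

The trace exceeds $1/2$ unless $M_{k_0}\preceq\bar M$. So $\nu\{k:M_k\not\preceq\bar M\}\le1/8$, except with probability at most $16(p+1)/(j+1)$. By Chebyshev's inequality, $\nu\{k:b_k=0\}\ge3/8$, except with probability at most $16/S$.

By (6), $\psi_{k_i}(U)=1$ for all $1\le i\le j$, except with probability at most $3j\gamma$. In that case $U\in D$, and so $\psi_k(U)\ge j^{-1/2}$ on $\mathcal T$. Also by (6), $\sum\delta_k\psi_k(U)g_k\le\zeta S$, except with probability at most $6\gamma$.

Choose $j$ large, then $\gamma$ small, and then the constant in (7) large. With probability at least $1-\kappa/2$,

$$U\in D,\qquad \sum_{\mathcal T}\delta_k^2\ge S/4,\qquad \sum_{\mathcal T}\delta_kg_k\le\sqrt j\,\zeta S. \tag{8}$$

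*Part 2 (comparing two candidates):* Let $\lambda=c_0/\zeta$ for a small constant $c_0\le\rho/2$. Let $\mathcal N\subset D$ be a $(\lambda\omega/4)$-net of $D$ for the distance $\|X(u)-X(u')\|_{\bar M}$. A volume comparison allows $|\mathcal N|\le C\zeta^{p+1}=C\log n$.

Take $k\in\mathcal T$ and $u,u'\in\mathcal N$ with $|u-u'|\ge\rho$. With $w$ uniform on $\{|w|\le\omega/4\}$, define

$$\Theta_t=(1-\lambda)\big(u+t(u'-u)\big)+\lambda(\mu_k+A_kw)\in B,\qquad h_k(t)=E_wL_k(\Theta_t)-L_k(\theta^*),$$

$$d_k(u,u')=2\int_{1/2}^1h_k\,dt-2\int_0^{1/2}h_k\,dt.$$

The function $h_k$ is nonnegative and strongly convex with modulus $\delta_k\rho^2/4$. Since $h_k(1/4)\ge0$, we get $h_k(1/2)+h_k(0)\ge\delta_k\rho^2/64$. Convexity then gives

$$d_k(u,u')\ge h_k(1/2)-h_k(0)\ge\delta_k\rho^2/64-2h_k(0).$$

Assume (8), and take $u=u_0$, a net point nearest to $U$. Then

$$\Theta_0=(1-\lambda)U+\lambda\big(\mu_k+A_k(w+w')\big),$$

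where $w'$ does not depend on $w$ and $|w'|\le\omega/4$ by (iii). The density of $w+w'$ is at most $C\varphi$. Convexity gives $L_k(\theta)-L_k(\theta^*)\le(\theta-\theta^*)^T\nabla L_k(\theta)$, and hence $h_k(0)\le2G/n+C\lambda g_k$. For $c_0$ small and $S$ large, (8) now yields

$$\sum_{\mathcal T}\delta_kd_k(u_0,u')\ge\rho^2S/256-4G-C\lambda\zeta S\ge\rho^2S/512. \tag{9}$$

*Part 3 (estimating the comparisons):* Consider the two laws of $A_k^{-1}(\Theta_t-\mu_k)$, with $t$ uniform on $[1/2,1]$ and on $[0,1/2]$. By (iii) and the convexity of $D$, both are supported in the ball from which $z_k$ is drawn.

For fixed $t$, the density is at most $C\lambda^{-p}$. Since $\mu_k+A_kw\in B$, a given point can be reached only for $t$ in an interval of length at most $4\lambda/\rho$. Both laws therefore have density at most $C\lambda^{1-p}$. Let $r_k$ be the first density minus the second, divided by the density of $z_k$. Then

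$$|r_k|\le V_1:=C\zeta^{p-1},\qquad E|r_k(z_k)|\le2,\qquad E\,r_k(z_k)^2\le2V_1.$$

Define $T(u,u')=\sum_{\mathcal T}\delta_kY_kr_k(z_k)$, so that $T(u,u')=-T(u',u)$.

Condition on $U$, the indices $k_i$, all $b_k$ and $w_k$, and all nonspare measurements. This fixes $\mathcal T$, $\mathcal N$, $u_0$, and the event (8). Because the losses are nonrandom, the spare pairs $(z_k,\varepsilon_k)$ remain independent with their original laws. This is the only use of exogeneity.

Under this conditioning, $EY_kr_k=d_k$. The bound $e^t\le1+t+t^2e^{|t|}/2$ gives

$$E\exp(-tY_kr_k)\le\exp(-td_k+CV_1t^2),\qquad0\le t\le1/V_1.$$

Take $t=c\delta_k/V_1$ with $c$ small. On (8), inequality (9) and Markov's inequality give $P(T(u_0,u')\le0)\le\exp(-cS/V_1)$. Since $\zeta^{p-1}=(\log n)^{\alpha_p}$, condition (7) makes the sum of these probabilities over $u'$ at most $\kappa/2$.

Report any $u\in\mathcal N$ such that $T(u,u')>0$ for all $u'\in\mathcal N$ with $|u-u'|\ge\rho$. Report $0$ if there is none. With probability at least $1-\kappa$, (8) holds and $u_0$ qualifies. By antisymmetry, every qualifying point is then within $\rho$ of $u_0$. The inclusion $\mu_k+\omega A_kB\subset B$ gives $\|A_k\|\le1/\omega$, so $|u_0-U|\le\lambda/4$. The total error is at most $\rho+\lambda/4+2/n\le2\rho$.

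*Part 4 (joining the blocks):* Replace $\delta_k$ by $\min\{\delta_k,k^{-1/3}\}$. This preserves A2). It also preserves the hypothesis of the proposition. Indeed, either only finitely many terms change, or monotonicity makes the new $S_n$ at least $n^{1/3}$ infinitely often.

Now $\zeta\delta_k\le1$ for $k\ge\zeta^3$. Dropping the earlier times removes at most $3\zeta\le3(\log n)^{\alpha_p}$ from $S$. We can therefore choose successive blocks that satisfy (7) with $G=i$, $\rho=1/(2i)$, and $\kappa=1/(2i^2)$. The Borel–Cantelli lemma completes the proof. ∎

## IV. TWO SYSTEMS WHOSE MINIMIZERS CANNOT BE FOUND

Each example has two hypotheses, $P_0$ and $P_1$, and a random parameter $v$. The first coordinate of $\theta^*$ is $0$ under $P_0$ and $r\in(0,1/2]$ under $P_1$. We will show that every procedure satisfies

$$P_0(|\hat\theta_n-\theta^*|\ge r/2)+P_1(|\hat\theta_n-\theta^*|\ge r/2)\ge0.9\quad\text{for all }n. \tag{10}$$

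Fatou's lemma for bounded functions then gives (3), with $\rho=r/2$, for one hypothesis and one fixed $v$. We use Pinsker's inequality: total variation distance is at most $\sqrt{\mathrm{KL}/2}$, where KL is relative entropy.

### A. A System That Fits Its Own Noise

Under $P_1$ the minimizer is $r(1,v,0,\dots,0)$, with $v$ unknown. The system shapes its loss so that the average loss, given the data, is minimized at the origin. Under $P_0$ it presents this average loss and gradually selects a fictitious $v$ that fits the observed noise.

*Proof of Proposition 1(b):* Here $S_n\le C_0\log(n+1)$ for some $C_0$. Since $n\delta_n^2\le S_n$, we have $\delta_n=O(n^{-1/3})$, and so $\sum\delta_k^4<\infty$. The proof has four parts.

*Part 1 (a family of convex functions):* Let

$$F_0(x,y)=x^2/2+(300-x)y^2.$$

Its Hessian is at least $I/2$ on the disk of radius 8. Also,

$$\nabla F_0(0,0)=0,\qquad\nabla F_0(1,z)=(1-z^2,\ 598z).$$

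Let $\chi$ be smooth, equal to one on that disk, and zero outside radius 9. Let $\Gamma$ be smooth and convex, zero within radius 7, with Hessian at least $I$ outside radius 8, and with bounded derivatives of each order two and higher. A suitable radial function has these properties. Put

$$F=\chi F_0+K\Gamma,\qquad f_z=F-\chi\cdot\big[(1-z^2)x+598zy\big].$$

For a large constant $K$, the Hessians of $F$ and of all $f_z$ with $|z|\le6$ are at least $I/2$ on $\mathbb R^2$. The minimizer of $F$ is $(0,0)$, and that of $f_z$ is $(1,z)$. Nevertheless, for random $z$,

$$Ez=0\ \text{ and }\ Ez^2=1\quad\Longrightarrow\quad Ef_z=F. \tag{11}$$

*Part 2 (the system):* The state consists of an interval $\mathcal I$ and a function $\ell$ on it. Initially $\mathcal I=[0,1]$ and $\ell=0$. Define the Hilbert seminorm

$$\|\ell\|_{\mathcal I}^2=|\mathcal I|\int_{\mathcal I}\ell'(v)^2dv.$$

We maintain $\|\ell\|_{\mathcal I}\le1$ at the start of every step, so that the oscillation of $\ell$ is at most one.

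Let $\pi$ have density proportional to $e^\ell$ on $\mathcal I$, with mean $\bar v$ and standard deviation $\tau$. This density is at least $1/(e|\mathcal I|)$, so $|\mathcal I|/6\le\tau\le1$. Write $\theta=(\vartheta_1,\vartheta_2,\vartheta')$ and

$$x=\frac{\vartheta_1}{r},\qquad y=\frac{\vartheta_2-\bar v\vartheta_1}{r\tau},\qquad z(v)=\frac{v-\bar v}{\tau}\in[-6,6].$$

For $v\in\mathcal I$, define

$$L_k^{0}=6\delta_kr^2F(x,y)+\delta_k|\vartheta'|^2/2,\qquad L_k^{1,v}=6\delta_kr^2f_{z(v)}(x,y)+\delta_k|\vartheta'|^2/2.$$

Since $3r^2(x^2+y^2)\ge\vartheta_1^2+\vartheta_2^2$, both functions are $\delta_k$-strongly convex. Their minimizers are $0$ and $r(1,v,0,\dots,0)$, whatever the state.

Under $P_0$ the loss is $L_k^0$. Under $P_1$, we draw $v$ once, uniformly from $[0,1]$, and the loss is $L_k^{1,v}$. After the measurement, put

$$Z_k=Y_k-L_k^0(\theta_k),\qquad H_k(v')=L_k^{1,v'}(\theta_k)-L_k^0(\theta_k),\quad v'\in\mathcal I,$$

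and add $Z_kH_k-H_k^2/2$ to $\ell$.

Then, as long as $\|\ell\|_{\mathcal I}>1$, replace $\mathcal I$ by one of its halves. Under $P_1$, keep the half containing $v$. Under $P_0$, choose each half with probability proportional to the integral of $e^\ell$ over it. A halving divides $\|\ell\|_{\mathcal I}^2$ by at least two, so this loop ends.

Because $\chi$ has compact support and $|\mathcal I|/\tau\le6$, there is an absolute constant $C_1$ such that, on the interval in force at the start of step $k$,

$$\sup|H_k|\le e_k,\qquad\|H_k\|_{\mathcal I}\le e_k,\qquad e_k:=C_1r^2\delta_k.$$

Take $r$ small enough that $\sum e_k^4\le1/200$.

*Part 3 (the hypotheses are close):* Let the *record* consist of the procedure's random draws, the measurements, and the successive intervals. By Bayes' rule, $\pi$ is the conditional law of $v$ given the record under $P_1$. Each halving therefore has the same conditional law under both hypotheses.

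Given the record and $\theta_k$, the variable $Z_k$ is $N(0,1)$ under $P_0$. Under $P_1$ it is the $\pi$-mixture of the laws $N(H_k(v),1)$. By (11), $\int H_k\,d\pi=0$. The chi-square divergence of this mixture from $N(0,1)$ is thus

$$\iint\exp\big(H_k(v)H_k(v')\big)\,d\pi(v)\,d\pi(v')-1\le e_k^4,$$

where we used $\exp(t)\le1+t+t^2$ for $|t|\le1$. Relative entropy is at most chi-square divergence. By the chain rule and Pinsker's inequality, the two laws of the record up to any time are within $0.05$ in total variation.

*Part 4 (the derivatives stay bounded):* Let $N_n$ be the number of halvings through time $n$. Each halving lowers $\|\ell\|_{\mathcal I}^2$ by at least $1/2$. Since $\|H_k^2/2\|_{\mathcal I}\le e_k^2$, the update at time $k$ raises $\|\ell\|_{\mathcal I}^2$ by at most $6e_k^2+D_k$, where

$$D_k=2Z_k\langle\ell,H_k\rangle_{\mathcal I}+2e_k^2(Z_k^2-1)$$

is evaluated with the state at the start of the step. Hence $N_n\le2\sum_{k\le n}(6e_k^2+D_k)$.

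Under $P_0$, the $D_k$ are martingale differences with conditional variances at most $12e_k^2$. The inequality of Dubins and Savage [5] states that a square-integrable martingale $\mathcal M$ starting at zero satisfies $P(\exists n:\mathcal M_n\ge a\langle\mathcal M\rangle_n+b)\le1/(1+ab)$ for $a,b>0$, where $\langle\mathcal M\rangle$ is its predictable variation. Take $a=1$ and $b=19$. With $P_0$-probability at least $0.95$,

$$N_n\le36C_1^2r^4S_n+38\quad\text{for all }n. \tag{12}$$

Modify both systems so that, after the first violation of (12), the loss is $\delta_k|\theta-\theta^*|^2/2$. Before a violation, $\tau\ge2^{-N_{k-1}}/6$ at time $k$. The derivatives of orders $0,\dots,m$ on $B$ are therefore bounded by

$$C(r,m)\,\delta_k\,2^{36mC_1^2r^4S_k}. \tag{13}$$

For small $r$ this is bounded in $k$, since $S_k\le C_0\log(k+1)$ and $\delta_k=O(k^{-1/3})$. The modified systems are thus $m$-smooth and satisfy A1)–A3).

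Let $\mathcal E$ be the event that (12) holds through time $n$. On $\mathcal E$ the modification has no effect. Let $\mathcal A$ be the event that the first coordinate of $\hat\theta_n$ is at least $r/2$. The left side of (10) is at least

$$P_0(\mathcal E\cap\mathcal A)+P_1(\mathcal E\cap\mathcal A^c)\ge P_0(\mathcal E)-0.05\ge0.9.\qquad∎$$

Each $H_k$ is quadratic in $v$, so $\ell$ is always a polynomial of degree at most four. The example is therefore a time-varying nonlinear stochastic system with a finite-dimensional state.

### B. A Narrowing Tube

An exogenous system cannot fit the noise. It can, however, confine the evidence about the first coordinate to a tube that narrows faster than it can be located.

*Proof of Proposition 2(b):* The proof has three parts.

*Part 1 (the system):* Let $d=p-1$ and write $\theta=(x,y)\in\mathbb R\times\mathbb R^d$. Let $v$ be uniform on $Q=[0,\tau_0]^d$, where $\tau_0=1/(2\sqrt p)$. For numbers $\zeta_k\ge1$ to be chosen, set

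$$\tau_k=\tau_0\exp\Big(-\tfrac12\sum_{i\le k}\zeta_i^2\delta_i^2\Big),\qquad\sigma_k=\tau_{k-1}/\zeta_k.$$

Since $e^t-1\ge t$, we have $\sum_{i\le k}\delta_i^2/\sigma_i^2\le\tau_k^{-2}$.

Let $\chi:\mathbb R^d\to[0,1]$ now be smooth, equal to one near $0$, and zero outside the unit ball. With $z=(y-v)/\sigma_k$, the loss under $P_j$, $j\in\{0,1\}$, is

$$L_k^{j,v}=\delta_k\Big[x^2+|y-v|^2+K\sqrt{1+|z|^2}-2jrx\chi(z)\Big].$$

The Hessian of $\sqrt{1+|z|^2}$ is positive definite everywhere and at least $2^{-3/2}I$ on $|z|\le1$. By a Schur complement, the function $x^2/2+K\sqrt{1+|z|^2}-2jrx\chi(z)$ is convex on $\{|x|\le1\}$ for a constant $K$ independent of $r$. Hence $L_k^{j,v}$ is $\delta_k$-strongly convex on $B$. Its minimizer is $(jr,v)\in B$. For $m\ge1$, its derivatives of orders $0,\dots,m$ are bounded by $C_m\delta_k\sigma_k^{-m}$.

*Part 2 (the tube is rarely hit):* Write $\theta_k=(x_k,y_k)$. We claim that

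$$P_0(|y_k-v|\le\sigma_k)\le C\zeta_k^{-d}, \tag{14}$$

where $C$ depends only on $p$.

Fix the procedure's random draws. Let $f_v$ be the density of $Y=(Y_1,\dots,Y_{k-1})$ given $v$ and $j=0$. Its score is

$$\nabla_v\log f_v=\sum_{i<k}\varepsilon_i\nabla_vL_i^{0,v}(\theta_i),\qquad|\nabla_vL_i^{0,v}|\le C\delta_i/\sigma_i.$$

Each coordinate is a sum of standard normal variables with predictable coefficients whose squares total at most $C\tau_{k-1}^{-2}$. It is therefore sub-Gaussian, and $E_v|\nabla_v\log f_v|^p\le C\tau_{k-1}^{-p}$.

Since $p>d$, the Sobolev embedding [1, Ch. 4] gives $\sup|g|^p\le C\tau^{-d}\int(|g|^p+\tau^p|\nabla g|^p)$ for smooth $g$ on a $d$-dimensional cube of side $\tau$. Every point of $Q$ lies in a subcube of side $\tau_{k-1}$. Apply the embedding to $g(v)=f_v(Y)^{1/p}$ and integrate over $Y$:

$$\int\sup_{v\in Q}f_v(Y)\,dY\le C\tau_{k-1}^{-d}\int_Q\big(1+\tau_{k-1}^pE_v|\nabla_v\log f_v|^p\big)dv\le C\tau_{k-1}^{-d}.$$

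For each $Y$, the set of $v$ with $|y_k-v|\le\sigma_k$ has volume at most $C\sigma_k^d$. This proves (14).

*Part 3 (choice of the widths):* The two losses differ by at most $2r\delta_k$, and only inside the tube. By (14) and the chain rule, the joint laws of $v$ and the data up to any time satisfy

$$\mathrm{KL}(P_0\,\|\,P_1)\le Cr^2\sum_k\delta_k^2\zeta_k^{-d}. \tag{15}$$

Since $\alpha<\alpha_p=d/(d+2)$, there is $b>1/d$ with $\alpha(2b+1)<1$. Take $\zeta_k=(1+S_k)^b$. The sum in (15) is at most $\int_0^\infty(1+t)^{-bd}dt<\infty$. For small $r$, Pinsker's inequality gives (10).

Finally, $\log(1/\sigma_k)=O((1+S_k)^{2b+1})=o(\log k)$, while $\delta_k=O(k^{-1/3})$ as before. So $\delta_k\sigma_k^{-m}$ is bounded for every $m$. ∎

### C. Consequences for Regret

*Proof of the Corollary:* Use the two examples over $n$ steps with constant $\delta_k=\delta$.

In Section IV-A, take $r=1/2$ and $n\delta^2=c_1\log n$. Then $\sum_{k\le n}e_k^4\to0$. If $c_1$ is small, (13) also tends to zero, uniformly in $k\le n$.

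In Section IV-B, take $n\delta^2=c_1(\log n)^{\alpha_p}$ and $\zeta_k=(n\delta^2)^{1/d}$. Then (15) is at most $Cr^2$, so a small fixed $r$ gives (10). Moreover,

$$\log(1/\sigma_k)\le\big(c_1^{1/\alpha_p}/2+o(1)\big)\log n.$$

Hence $\max_{k\le n}\delta\sigma_k^{-m}\to0$ if $c_1$ is small.

In both cases the derivatives are bounded by one for large $n$. Inequality (10) applies to each test $\theta_k$, regarded as an estimate. A test at distance at least $r/2$ from $\theta^*$ costs at least $\delta r^2/8$. Averaged over the hypothesis and $v$, the regret is thus at least $0.45\,n\delta r^2/8$, and some system attains this average. ∎

## V. THE FLATTENING TOLERATED BY SPSA

*Proof of Proposition 3:* We treat sufficiency and necessity in turn.

*Part 1:* On a regular system, Taylor's formula shows that the gradient estimate in (4) has bias $O(c_k^2)$. Its conditional second moment is $O(\mathcal V_{k-1}+c_k^{-2})$, where $\mathcal V_k=|\hat\theta_k-\theta^*|^2$. By (2) and Young's inequality,

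$$E[\mathcal V_k\mid\text{past}]\le(1+Ca_k^2)\mathcal V_{k-1}-a_k\delta_k\mathcal V_{k-1}+C\big(a_kc_k^4/\delta_k+a_k^2/c_k^2\big). \tag{16}$$

Suppose $T_k=1+\sum_{i\le k}\delta_i^3\to\infty$. Take $a_k=\delta_k^2/T_k$ and $c_k^2=\delta_kT_k^{-1/2}$. The last two terms of (16) are proportional to $\delta_k^3T_k^{-2}$ and $\delta_k^3T_k^{-3/2}$, which are summable. Also $\sum a_k\delta_k=\sum\delta_k^3/T_k=\infty$, and (1) holds.

The theorem of Robbins and Siegmund [14] states that a nonnegative process satisfying such an inequality, with summable multiplicative and additive errors, converges a.s., and that the subtracted terms are a.s. summable. Thus $\mathcal V_k$ converges and $\sum a_k\delta_k\mathcal V_{k-1}<\infty$. The limit must be zero.

*Part 2:* Suppose $\sum\delta_k^3<\infty$ and (1) holds. Since $(a_k\delta_k)^3=(a_k^2/c_k^2)\,\delta_k^3\,(a_kc_k^2)$, Hölder's inequality gives

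$$\sum_{k\le n}a_k\delta_k\le C\Big(\sum_{k\le n}a_kc_k^2\Big)^{1/3}. \tag{17}$$

First assume $\sum a_kc_k^2<\infty$, so that $\sum a_k\delta_k<\infty$. Take $L_k=\lambda\delta_k|\theta-\theta^*|^2/2$, where $\theta^*\ne\hat\theta_0$ and $\lambda\in[1,2]$ satisfies $\lambda a_k\delta_k\ne1$ for all $k$. The mean error is $(\hat\theta_0-\theta^*)\prod_{k\le n}(1-\lambda a_k\delta_k)$, which has a nonzero limit. The gradient estimate is unbiased here, so (16) holds without its $c_k^4$ term, and the errors are bounded in mean square. They therefore cannot tend to zero in probability.

Now assume $\sum a_kc_k^2=\infty$. Let $x,y$ be the first two coordinates. Cut off the convex function $y^2/(1+x)$ as in Part 1 of Section IV-A, with all radii divided by 20. This gives a convex function $g$ that has bounded second and third derivatives and equals $y^2/(1+x)$ near the origin. Take $L_k=\delta_k|\theta|^2/2+g$, so that $\theta^*=0$.

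Near the origin and for large $k$, the first component of the gradient estimate has conditional mean

$$\delta_kx-\frac{y^2+c_k^2}{(1+x)^2-c_k^2}\le\delta_k-c_k^2/2.$$

On the event $\{\hat\theta_k\to0\}$, the martingale part of (4) has summable conditional variances, so it converges a.s. on that event. The first coordinate of $\hat\theta_n$ is then at least $\sum_{k\le n}a_k(c_k^2/2-\delta_k)-O(1)$. By (17), this tends to infinity. Hence the event has probability zero. ∎

For regular quadratic losses the bias term in (16) is absent. The gains $a_k=\delta_k/(1+S_k)$ and $c_k=(1+S_k)^{-1/4}$ then satisfy (1) and give convergence whenever $S_n\to\infty$. Conversely, (1) and $\sum a_k\delta_k=\infty$ force $S_n\to\infty$ by the Cauchy–Schwarz inequality. This justifies the first row of Table I and shows that quadratic losses attain it.

## VI. SUMMARY AND CONCLUSIONS

For bounded, Lipschitz, strongly convex losses with a common minimizer, known nonincreasing moduli, and Gaussian noise, the tolerable flattening depends on the source of the time variation. With feedback, the exact condition is $\limsup S_n/\log n=\infty$ in every dimension $p\ge2$. Without feedback, the critical power of $\log n$ is $(p-1)/(p+1)$. The difference arises because measurements can be held in reserve against an exogenous system, whereas a system with feedback can adapt to all of them. Both limits allow much faster flattening than SPSA tolerates, and both fall short of the range left open by the gain conditions of [17].

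Several problems remain. Proposition 2 does not settle the boundary case $S_n\asymp(\log n)^{\alpha_p}$. We have not shown that the regret bounds in the Corollary are attained. For use in control, it would also be valuable to reach the same limits with a recursion that is inexpensive, does not need the $\delta_k$, and drives its test values to $\theta^*$.
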